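# Matrix Hoeffding and Bernstein Bounds with Sharp Prefactors for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song [Son26] found the sharp exponent in the matrix Hoeffding inequality for Markov chains with $L^2$ contraction $\lambda$: a normalized deviation $x$ has probability at most $de^{-x^2/2}$. We sharpen the prefactor. Under the same hypotheses, the probability is at most $Cde^{-x^2/2}((1+x)^{-1}+e^{-c(1-\lambda)^2x^2})$, even after maximizing over all time windows. Both terms are necessary. For symmetric ranges, which include the matrix expander Chernoff bound, the second term disappears and the bound is optimal up to a universal factor for all $d$, $\lambda$ and $x$. We also obtain the corresponding factor in Bernstein's inequality, together with the summed variance and the intrinsic dimension.

## 1 Introduction

An exponential tail bound can have the right exponent and still be wrong by an unbounded factor. Hoeffding's inequality gives $e^{-x^2/2}$, while the Gaussian tail has order $e^{-x^2/2}/(1+x)$. For independent scalar summands, this missing factor was recovered by Pinelis, Talagrand and Bentkus [Pin94, Tal95, Ben04]. For a fixed Markov chain and a fixed scalar observable, it appears in the exact asymptotics of Kontoyiannis and Meyn [KM03].

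Matrix concentration is usually proved through the trace moment generating function [Oli10, Tro12]. Garg, Lee, Song and Srivastava carried this method to expander walks [GLSS18]. Neeman, Shi and Ward treated general chains with a spectral gap [NSW24]. Song [Son26] combined their estimates with a trace inequality of Sutter, Berta and Tomamichel [SBT17] and reached the scalar exponent of [LP04, FJS21]. Kachaiev gave a short proof of the underlying operator estimate [Kac26].

Other work refines the dimension or the variance. Intrinsic-dimension bounds are known for independent sums and martingales [Min17, MR26]. Bounds involving the variance of the whole sum are known under other mixing assumptions [PXZ25, WS26]; these are not comparable with ours.

### 1.1 Our Results

Throughout, $C$ and $c$ are positive universal constants, and $\alpha:=(1+\lambda)/(1-\lambda)$.

**Theorem 1.1** (Maximal Markov matrix Hoeffding bound, informal version of Theorem 5.1)**.** *Consider a stationary Markov chain $(s_j)$ with $L^2$ contraction $\lambda<1$, and centered $d\times d$ Hermitian observables with $a_jI\preceq F_j\preceq b_jI$. Put $\sigma^2:=\frac{\alpha}{4}\sum_{j=1}^n(b_j-a_j)^2$. For every $x\ge0$,*

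$$\Pr\Big[\max_{1\le l\le l'\le n}\lambda_{\max}\Big(\sum_{j=l}^{l'}F_j(s_j)\Big)\ge x\sigma\Big]\le Cd\,e^{-x^2/2}\Big(\frac1{1+x}+e^{-c(1-\lambda)^2x^2}\Big).$$

*The second term can be omitted if $a_j=-b_j$ for all $j$.*

Proposition 5.6 gives lower bounds of the same form, with $c=1$ in the exponent. So the second term reflects a real effect of dependence: for asymmetric ranges, the missing factor can be absent until $x$ reaches order $1/(1-\lambda)$. Consequently, the best constant in a comparison with $d$ times the Gaussian tail is $\Theta(1)$ for symmetric ranges and $\Theta(1/(1-\lambda))$ in general.

**Theorem 1.2** (Markov matrix Bernstein bound, informal version of Theorem 6.1)**.** *For the same chains, let the $F_j$ be centered with $\|F_j\|\le\mathcal M$. Put $V:=\sum_j\mathbb E_\mu[F_j^2]$ and $\beta:=(1+4\lambda+\lambda^2)/(3(1-\lambda^2))$. For every $t\ge0$,*

$$\Pr\Big[\lambda_{\max}\Big(\sum_{j=1}^nF_j(s_j)\Big)\ge t\Big]\le C\,\frac{\operatorname{tr}V}{\|V\|}\cdot\frac{e^{-y}}{\sqrt{1+y}},\qquad y:=\frac{t^2/2}{\alpha\|V\|+\beta\mathcal Mt}.$$

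**Corollary 1.3** (Expander-Chernoff normalization, informal version of Corollary 5.2)**.** *If the $F_j$ are centered and $-I\preceq F_j\preceq I$, then for every $\epsilon\ge0$,*

$$\Pr\Big[\lambda_{\max}\Big(\frac1n\sum_{j=1}^nF_j(s_j)\Big)\ge\epsilon\Big]\le\frac{Cd}{1+\epsilon\sqrt{(1-\lambda)n}}\exp\Big(-\frac{\epsilon^2(1-\lambda)n}{2(1+\lambda)}\Big).$$

**Remark 1.4** (Comparison with [Son26])**.** Theorem 1.1 of [Son26] gives $de^{-x^2/2}$ for the full sum. We keep its hypotheses and exponent, control all windows at once, and gain a factor that tends to zero as $x$ grows.

The exponent $y$ is at least as large as both Bernstein exponents of [Son26]. For its Theorem 1.2, this follows from $\|V\|\le\sum_j\|\mathbb E_\mu[F_j^2]\|$. For its Theorem 1.3, in the notation used there, it follows from $V_p\ge(1+\lambda\sqrt\alpha)^2\|V\|\ge\alpha\|V\|$ and $C_p\ge\beta$.

Our constants are large and unoptimized, so the bounds of [Son26] can be numerically smaller at moderate deviations. We do not determine the best $c$ in Theorem 1.1.

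The proof replaces the Laplace transform by a contour integral of matrix products. Its second moment correlates products at two different phases. We show that a phase difference forces decay, because it rotates a function that would otherwise have to stay nearly Hermitian.

**Roadmap.** Section 2 fixes notation and recalls earlier tools. Section 3 converts two-phase estimates into tail bounds. Section 4 proves the stability and rotation lemmas. Section 5 proves the Hoeffding bound and its optimality. Section 6 proves the Bernstein bound.

## 2 Preliminaries

We write $\|\cdot\|$ for operator norms, $\|\cdot\|_2$ for the Frobenius norm, and $i:=\sqrt{-1}$. Bounds on matrix-valued functions are pointwise. The constants $C,c$ may change from line to line.

**Definition 2.1** (Setup)**.** *The kernel $P$ has stationary law $\mu$ and satisfies $\|P-\Pi\|_{L^2(\mu)\to L^2(\mu)}\le\lambda<1$, where $\Pi f:=\mathbb E_\mu[f]$. The trajectory $(s_j)$ is stationary. The functions $F_1,\dots,F_n$ are bounded, measurable and centered, with $d\times d$ Hermitian values. We set*

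$$S_F:=\sum_{j=1}^nF_j(s_j),\qquad\gamma:=1-\lambda,\qquad\alpha:=\frac{1+\lambda}{\gamma},\qquad\beta:=\frac\alpha2-\frac1{6\alpha}.$$

This $\beta$ agrees with the one in Theorem 1.2. Note that $1/\gamma\le\alpha\le2/\gamma$ and $\alpha/3\le\beta\le\alpha/2$.

**Lemma 2.2** ([SBT17, Corollary 3.3])**.** *Let $\beta_0(u):=\pi/(2(\cosh(\pi u)+1))$, a probability density on $\mathbb R$. For Hermitian $H_j$ and each Schatten norm with $1\le p\le\infty$,*

$$\log\Big\|\exp\Big(\sum_jH_j\Big)\Big\|_p\le\int\beta_0(u)\log\Big\|\prod_je^{(1+iu)H_j}\Big\|_p\,\mathrm du.$$

The case $p=\infty$ is the limit of the others.

**Lemma 2.3** ([Son26, Eqs. (8) and (10)])**.**

*(a) If $a_jI\preceq F_j\preceq b_jI$ and $\theta>0$, then $\mathbb E\operatorname{tr}e^{\theta S_F}\le d\exp(\alpha\theta^2\sum_j(b_j-a_j)^2/8)$.*

*(b) If $0\le a<1/\beta$, then $\lambda e^a<1$ and*

$$e^a-1-a+\frac{\lambda(e^a-1)^2}{1-\lambda e^a}\le\frac{\alpha a^2}{2(1-\beta a)}.$$

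**Transfer operators.** Let $\mathcal H:=L^2(\mu;\mathbb C^{d\times d})$, with inner product $\mathbb E_\mu\operatorname{tr}[f^*h]$ and norm $\|\cdot\|_2$. The operators $P^*$ and $\Pi$ act entrywise. The symbol $O(a)$ denotes an element of norm at most $Ca$. We always decompose $h=m+g$ with $m:=\Pi h$, and likewise $h_j=m_j+g_j$. Define

$$N(h)^2:=\|m\|_2^2+\lambda\|g\|_2^2.$$

Then $\|P^*h\|_2\le N(h)\le\|h\|_2$ and $|\langle f,P^*h\rangle|\le N(f)N(h)$.

We parametrize two complex numbers by

$$w=\tfrac12+i\tau,\qquad z=w+\xi+i\delta,\qquad\tau\in\mathbb R,\quad\xi\ge0,\quad|\delta|\le1,\qquad K:=1+|\tau|.\tag{1}$$

For a bounded Hermitian-valued function $X$, put $Lf:=Xf$, $Rf:=fX$, $A:=(L+R)/2$ and $B:=\delta L+\tau(L-R)$. These self-adjoint operators commute, and $e^{zX}fe^{\bar wX}=e^Tf$ with $T:=\xi L+A+iB$. Given $X_1,\dots,X_n$, set

$$W_X(z):=e^{zX_n(s_n)}\cdots e^{zX_1(s_1)},\qquad\mathcal G:=P^*e^{T_n}P^*\cdots P^*e^{T_1}P^*.$$

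Let the bounded random matrices $M_0$ and $M_1$ depend only on the states before time $1$ and after time $n$, respectively. Put $f_0:=\mathbb E[M_0\mid s_0=\cdot\,]$ and $f_1:=\mathbb E[M_1^*\mid s_{n+1}=\cdot\,]$. The Markov property and Jensen's inequality give

$$\big|\mathbb E\operatorname{tr}[M_1W_X(z)M_0W_X(w)^*]\big|=|\langle f_1,\mathcal Gf_0\rangle|\le\|\mathcal G\|\big(\mathbb E\|M_0\|_2^2\,\mathbb E\|M_1\|_2^2\big)^{1/2}.\tag{2}$$

On $\{u:\lambda e^u<1\}$, define the positive, increasing, convex function

$$\psi(u):=\frac{\gamma}{e^{-u}-\lambda}.$$

Call $X$ *admissible* if its spectra lie in a compact subset of this domain and $\mathbb E_\mu\psi(X)\preceq I$. Since $\psi(u)\ge1+u/\gamma$, this implies $\mathbb E_\mu X\preceq0$. The next lemma is the resolvent criterion of [Mia14, Kac26], with its remainder retained.

**Lemma 2.4** (One-step contraction)**.** *Let $X$ be admissible, $h:=e^{A+iB}P^*h'$, and $\mathbf e:=h-\psi(A)m$. Then $N(h)^2\le\langle h,e^{-A}h\rangle\le N(h')^2$. Moreover,*

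$$\langle h,e^{-A}h\rangle-N(h)^2=\gamma\langle\mathbf e,\psi(A)^{-1}\mathbf e\rangle+\gamma\langle m,(1-\psi(A))m\rangle,\tag{3}$$

*and both terms on the right are nonnegative.*

*Proof.* Eq. (3) holds for every $h\in\mathcal H$. To see this, expand it using $e^{-A}=\lambda+\gamma\psi(A)^{-1}$ and $N(h)^2=\lambda\|h\|_2^2+\gamma\|m\|_2^2$. Its last term is nonnegative by admissibility and $\psi(A)\preceq(\psi(L)+\psi(R))/2$. Hence $N(f)^2\le\langle f,e^{-A}f\rangle$ for all $f$.

Take $f:=e^AP^*h'$ and $E:=\langle h,e^{-A}h\rangle=\langle f,e^{-A}f\rangle$. Then $E=\langle f,P^*h'\rangle\le N(f)N(h')\le\sqrt E\,N(h')$. ∎

## 3 Shared contour conversion

Both tail bounds come from the following lemma. It uses the fact that a product of Hermitian exponentials is unitary on the imaginary axis.

**Lemma 3.1** (Two-phase conversion)**.** *Let $H_1,\dots,H_\ell$ be bounded random Hermitian matrices, $Q$ a fixed orthogonal projection, and $t\in\mathbb R$. Put*

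$$W(z):=e^{zH_\ell}\cdots e^{zH_1},\qquad G(z,w):=\mathbb E\operatorname{tr}[QW(z)QW(w)^*].$$

*Suppose that $\mathbb E\|W(w)-QW(w)Q\|^2\le D'$ for all $w$ in Eq. (1). Suppose also that, for some $\rho\ge0$, one of the following holds for all $\tau$ and $\delta$.*

*(a) $|G(z,w)|\le De^{-\rho\delta^2/K^2}$ when $\xi=0$.*

*(b) $|G(z,w)|\le De^{b\xi}$ when $0\le\xi\le\eta\delta^2/K^2$, where $0<\eta\le1/2$ and $\rho=\eta(t-b)$.*

*Then*

$$\Pr\Big[\lambda_{\max}\Big(\sum_jH_j\Big)\ge t\Big]\le Ce^{-t}\Big(\frac D{\sqrt{1+\rho}}+D'\Big).$$

*Proof.* Set $\mathcal B(z):=e^{-zt}W(z)$, $\mathcal K(v):=e^{v^2+4v}/(2\pi v)$ and $\zeta_u:=(1+iu)/4$. Define

$$Z_u:=\int_{\mathbb R}\mathcal K(\tfrac12+i\tau-\zeta_u)\,\mathcal B(\tfrac12+i\tau)\,\mathrm d\tau.$$

The function $\mathcal B$ is bounded on the strip $0\le\operatorname{Re}z\le1/2$ and unitary on its left edge. Cauchy's formula on this strip gives

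$$\|\mathcal B(\zeta_u)-Z_u\|\le\int|\mathcal K(-\tfrac14+i\tau)|\,\mathrm d\tau\le\frac2{\sqrt\pi}e^{-15/16}<\frac12.$$

On the event in question, Lemma 2.2 for the matrices $H_j/4$ gives $\int\beta_0(u)\log\|\mathcal B(\zeta_u)\|\,\mathrm du\ge0$. By Jensen's inequality, $\int\beta_0(u)\|Z_u\|\,\mathrm du\ge1/2$. The event therefore has probability at most

$$4\int\beta_0(u)\,\mathbb E\|Z_u\|^2\,\mathrm du.\tag{4}$$

Minkowski's inequality gives $\mathbb E\|Z_u-QZ_uQ\|^2\le Ce^{-t}D'$. For $p\in\mathbb Z$, let $Z_{u,p}$ be the part of $QZ_uQ$ coming from $\tau\in[p,p+1]$. Then $\mathbb E\|Z_{u,p}\|_2^2$ is the double integral of

$$\mathcal K(z-\zeta_u)\,\overline{\mathcal K(w-\zeta_u)}\,e^{-(z+\bar w)t}\,G(z,w)$$

over $z,w\in\frac12+i[p,p+1]$. On the rectangle $[\frac12,1]+i[p,p+1]$, the integrand is holomorphic in $z$ and $|\mathcal K(z-\zeta_u)|\le Ce^{-|p-u/4|}$.

In case (a), use $\int_{-1}^1e^{-\rho\delta^2/K^2}\mathrm d\delta\le CK/\sqrt{1+\rho}$. In case (b), fix $w$ and move the $z$-segment to the parabola $\xi=\eta\delta^2/K^2$, joining its endpoints horizontally. On this contour, $|e^{-(z+\bar w)t}G|\le De^{-t}e^{-\xi(t-b)}$. The parabola contributes the same Gaussian integral, and each horizontal piece contributes at most $\int_0^1e^{-\rho\xi}\mathrm d\xi$. In both cases,

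$$\mathbb E\|Z_{u,p}\|_2^2\le Ce^{-2|p-u/4|}(2+|p|)\frac{De^{-t}}{\sqrt{1+\rho}}.$$

Summing square roots over $p$ yields $\mathbb E\|QZ_uQ\|_2^2\le C(1+|u|)De^{-t}/\sqrt{1+\rho}$. Since $\beta_0$ has a finite first moment, Eq. (4) proves the lemma. ∎

## 4 Shared phase estimates

Section 4.1 describes near equality in Lemma 2.4. Section 4.2 shows that near equality is incompatible with a phase difference. Put

$$\omega:=\lambda-i\delta\gamma,\qquad k:=\max\{1,\lfloor\lambda/\gamma\rfloor\},$$

so that $\lambda\le|\omega|\le1$ and $k\le1/\gamma$.

### 4.1 One-step stability

**Lemma 4.1.** *Let $X$ be admissible with $\|X\|\le\varepsilon\gamma$, where $\varepsilon$ is below a universal constant. Let $h:=e^{A+iB}P^*h'$, and define $q\ge0$ by $q^2:=\gamma(N(h')^2-N(h)^2)$. With $C$ independent of $\varepsilon$:*

*(i) $\gamma\|g\|_2\le C(q+\|Xm\|_2)$ and $\|Xm\|_2\le C(q+\gamma\|g\|_2)$;*

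*(ii) $\|P^*h'-m-\omega g\|_2\le C(Kq+\varepsilon|\delta|\|Xm\|_2)$;*

*(iii) $\|\psi(X)\|\le2$ and $\|h-\psi(X)m\|_2+\|[\psi(X),m]\|_2\le Cq/\gamma$;*

*(iv) $-\langle m,Am\rangle\le C(q^2+\|Xm\|_2^2)/\gamma$.*

*Proof.* We have $\psi'(u)=\gamma e^{-u}/(e^{-u}-\lambda)^2$ and $\psi''(u)=\gamma e^{-u}(e^{-u}+\lambda)/(e^{-u}-\lambda)^3$. Thus, for $|u|\le\varepsilon\gamma$,

$$\tfrac12\le\psi\le2,\qquad0\le\psi'\le\frac2\gamma,\qquad\frac1{2\gamma^2}\le\psi''\le\frac4{\gamma^2}.$$

In particular $0\le\gamma(\psi(u)-1)-u\le2u^2/\gamma$. Strong convexity gives

$$\psi(A)\preceq\frac{\psi(L)+\psi(R)}2-\frac{(L-R)^2}{16\gamma^2}.$$

Each term on the right of Eq. (3) is at most $q^2/\gamma$. Therefore

$$\gamma\|\mathbf e\|_2+\|(L-R)m\|_2\le Cq.\tag{5}$$

Part (iii) follows from Eq. (5) and the Lipschitz bound on $\psi$, applied to the commuting operators $L,R$. It implies

$$\gamma g=\gamma(h-m)=Xm+O(q+\varepsilon\|Xm\|_2),\tag{6}$$

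which proves (i). The last term of Eq. (3) is at least $-\langle m,Am\rangle-2\|Am\|_2^2/\gamma$, and $\|Am\|_2\le\|Xm\|_2+Cq$. This proves (iv).

For (ii), Eq. (5) and $h=\psi(A)m+\mathbf e$ give $\|(L-R)h\|_2\le Cq$. The same bound therefore holds for $m+\lambda g=\gamma m+\lambda h$. Now

$$\begin{aligned}P^*h'&=e^{-iB}\big(m+\lambda g+\gamma\psi(A)^{-1}\mathbf e\big)\\&=e^{-i\delta L}(m+\lambda g)+O(Kq)\\&=m+\lambda g-i\delta Xm+O\big(Kq+\delta^2\|L^2m\|_2+|\delta|\|Lg\|_2\big).\end{aligned}$$

The first step uses $e^{-A}=\lambda+\gamma\psi(A)^{-1}$. The second uses the preceding bounds and $B=\delta L+\tau(L-R)$. The third is Taylor's formula. Part (ii) now follows from $\|L\|\le\varepsilon\gamma$, part (i) and Eq. (6). ∎

### 4.2 Phase rotation

**Lemma 4.2.** *Let $h_0,\dots,h_k\in\mathcal H$, and let $c_l\in\mathbb C$ satisfy $|c_l|\le1$. Let $\Psi_0,\Psi_k$ be Hermitian-valued functions of norm at most $2$. Define*

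$$\mathcal E:=\sum_{l=1}^k\|c_lP^*h_{l-1}-m_l-\omega g_l\|_2+\sum_{l\in\{0,k\}}\big(\|h_l-\Psi_lm_l\|_2+\|[\Psi_l,m_l]\|_2\big).$$

*Then $|\delta|\|g_k\|_2\le C\mathcal E$.*

*Proof.* Put $c_*:=\prod_lc_l$. Separating constant and centered parts and iterating gives

$$m_k=c_*m_0+O(\mathcal E),\qquad\omega^kg_k=(P^*)^k(c_*g_0)+O(\mathcal E).\tag{7}$$

Write $m_k=|m_k^*|U$ with $U$ unitary, and define $Jf:=Uf^*U$. This conjugate-linear isometry commutes with $P^*$ and $\Pi$, since they act entrywise and preserve real functions. For Hermitian $\Psi$,

$$\|\Psi m_k-J(\Psi m_k)\|_2=\|[\Psi,|m_k^*|]\|_2\le\sqrt2\,\|[\Psi,m_k]\|_2.\tag{8}$$

The inequality is of Araki–Yamagami type [AY81]. To prove it, let $M:=\left(\begin{smallmatrix}0&m_k\\m_k^*&0\end{smallmatrix}\right)$, so that $|M|=|m_k^*|\oplus|m_k|$. In an eigenbasis of $M$, each entry of $[\Psi\oplus\Psi,|M|]$ is no larger in modulus than the corresponding entry of $[\Psi\oplus\Psi,M]$.

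By Eq. (7), $c_*h_0=\Psi_0m_k+O(\mathcal E)$ and $[\Psi_0,m_k]=O(\mathcal E)$. So Eq. (8) shows that $J$ fixes $h_k$ and $c_*h_0$ up to $O(\mathcal E)$. It then also fixes $g_k$ and $c_*g_0$ up to $O(\mathcal E)$. Applying $J$ to the second relation in Eq. (7) and subtracting gives

$$|\omega^k-\bar\omega^k|\,\|g_k\|_2\le C\mathcal E.$$

If $\lambda\le1/2$, then $k=1$ and $|\operatorname{Im}\omega|\ge|\delta|/2$. Otherwise $\lambda/(2\gamma)\le k\le\lambda/\gamma$. In that case $|\omega|^k\ge\lambda^{\lambda/\gamma}\ge1/e$, and $k|\arg\omega|=k\arctan(|\delta|\gamma/\lambda)$ lies in $[\pi|\delta|/8,|\delta|]$. In both cases $|\operatorname{Im}\omega^k|\ge c|\delta|$. ∎

## 5 Sharp Hoeffding prefactor

Section 5.1 proves the main theorem, and Section 5.2 records its expander form. Sections 5.3 and 5.4 supply the product estimate and the majorant used in the proof. Section 5.5 gives the lower bounds.

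### 5.1 Maximal Markov matrix Hoeffding bound

**Theorem 5.1** (Formal version of Theorem 1.1)**.** *In the setting of Definition 2.1, let $a_jI\preceq F_j\preceq b_jI$ and $\sigma^2:=\frac\alpha4\sum_j(b_j-a_j)^2>0$. Define*

$$S^\star:=\max_{1\le l\le l'\le n}\lambda_{\max}\Big(\sum_{j=l}^{l'}F_j(s_j)\Big).$$

*For every $x\ge0$,*

$$\Pr[S^\star\ge x\sigma]\le Cd\,e^{-x^2/2}\Big(\frac1{1+x}+e^{-c\gamma^2x^2}\Big).$$

*The second term can be omitted if $a_j=-b_j$ for all $j$, or if $x\max_j(b_j-a_j)\le c\gamma\sigma$.*

*Proof.* Assume $x>0$ and set

$$\theta:=x/\sigma,\quad Y_j:=\theta F_j,\quad r_j:=\theta(b_j-a_j)/2,\quad\Lambda_j:=\alpha r_j^2/2,\quad X_j:=Y_j-\Lambda_jI.$$

Then $\Lambda:=\sum_j\Lambda_j=x^2/2$, and the event is $\theta S^\star\ge x^2$. Put $\kappa:=1$ if all ranges are symmetric, and $\kappa:=\gamma^2$ otherwise.

Group the times $l\in\{0,\dots,n\}$ by the value $p=\lfloor\sum_{j\le l}\Lambda_j\rfloor$. Each nonempty group is an interval $[l_p^-,l_p^+]$. Lemma 5.5, applied to the steps $l_p^-<j\le l_p^+$, gives a matrix $U_p\succeq0$ that dominates all their consecutive sums and satisfies $\mathbb E\operatorname{tr}e^{2U_p}\le Cd$.

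Suppose $l$ lies in group $p$ and $l'$ in group $p'>p$. Then

$$\sum_{l<j\le l'}Y_j(s_j)\preceq U_p+\sum_{l_p^+<j\le l_{p'}^-}X_j(s_j)+U_{p'}+\Lambda'I,$$

where $\Lambda'\le p'-p+1$ is the sum of $\Lambda_j$ over the middle steps.

Apply Lemma 3.1(a) to the list consisting of $U_p$, the middle steps and $U_{p'}$. Use $Q=I$ and threshold $x^2-\Lambda'$. By Eq. (2), $|G|\le Cd\|\mathcal G\|$, where $\mathcal G$ belongs to the middle steps. Lemma 5.4 permits either $(D,\rho)=(Cde^{-c\kappa\Lambda'},0)$ or $(D,\rho)=(Cd,c\Lambda')$. So the probability that some window of type $(p,p')$ reaches $x^2$ is at most

$$Cde^{-x^2}\phi(\Lambda'),\qquad\phi(u):=e^u\big((1+u)^{-1/2}+e^{-c\kappa u}\big).$$

For $p=p'$, the same bound holds with $\Lambda'=0$, by Markov's inequality for $\operatorname{tr}e^{U_p}$.

We may take $c\le1/2$, so that $e^{-u/2}\phi(u)$ is nondecreasing. Hence

$$\Pr[S^\star\ge x\sigma]\le Cde^{-x^2}\phi(\Lambda+1)\sum_{0\le p\le p'\le\Lambda}e^{-(\Lambda-p'+p)/2}\le Cde^{-x^2/2}\Big(\frac1{1+x}+e^{-c\kappa x^2}\Big).$$

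If $\kappa=1$, the first term absorbs the second. If $x\max_j(b_j-a_j)\le c\gamma\sigma$, no step is heavy in the sense of Lemma 5.4, and the second term never arises. ∎

### 5.2 Expander-Chernoff normalization

**Corollary 5.2** (Formal version of Corollary 1.3)**.** *In the setting of Definition 2.1, let $-I\preceq F_j\preceq I$. For every $\epsilon\ge0$,*

$$\Pr[S^\star\ge\epsilon n]\le\frac{Cd}{1+\epsilon\sqrt{\gamma n}}\exp\Big(-\frac{\epsilon^2n}{2\alpha}\Big).$$

*Proof.* Apply Theorem 5.1 with $\sigma^2=\alpha n$ and $x=\epsilon\sqrt{n/\alpha}\ge\epsilon\sqrt{\gamma n/2}$. ∎

### 5.3 Two-phase product estimate

We first quantify the slack in the two-state calculation of León and Perron [LP04].

**Lemma 5.3** (Scalar compensator)**.** *Let $Y$ be centered with $aI\preceq Y\preceq bI$, and put $r:=(b-a)/2$. Then $Y-\ell'I$ is admissible whenever*

$$\ell'\ge\frac{\alpha r^2}2\big(1-c\min\{1,r^2\}\big).$$

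*If $a=-b$, the minimum may be replaced by $\min\{1,\alpha^2r^2\}$.*

*Proof.* If $ab=0$, then $Y=0$ almost everywhere and the claim is clear. Otherwise put $p:=-a/(b-a)$, and let $\ell$ solve

$$p\,\psi(b-\ell)+(1-p)\,\psi(a-\ell)=1,\qquad\lambda e^{b-\ell}<1.$$

The solution exists because the left side decreases from $\infty$ to $0$. It is nonnegative by Jensen's inequality. Bounding $\psi$ by its chord shows that $Y-\ell'I$ is admissible for all $\ell'\ge\ell$.

With $\nu:=2p-1$ and $u:=\ell+\nu r$, clearing denominators gives

$$\alpha\cosh u+\sinh u=\alpha\cosh r+\nu\sinh r.\tag{9}$$

Solve for $\nu$, use $\alpha\cosh u+\sinh u\ge e^u+\alpha-1$, and maximize $u-re^u/\sinh r$ over $u$. This yields

$$\ell\le\log\frac{\sinh r}r+(r\coth r-1)+(\alpha-1)\,r\tanh\frac r2.$$

The three terms are at most $r^2/6$, $r^2/3$ and $(\alpha-1)r^2/2$. The last two bounds hold with an extra factor $1-c\min\{1,r^2\}$, which proves the first claim.

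If $a=-b$, then $\nu=0$. Differentiating Eq. (9) and using $\sinh^{-2}r\ge r^{-2}-1/3$ gives

$$\frac{\mathrm d\ell}{\mathrm dr}=\frac{\alpha\sinh r}{\sqrt{1+\alpha^2\sinh^2r}}\le\frac{\alpha r}{\sqrt{1+2\alpha^2r^2/3}}.$$

Integration gives $\ell\le\alpha r^2/(1+\sqrt{1+2\alpha^2r^2/3})$, which proves the second claim. ∎

**Lemma 5.4** (Two-phase Hoeffding estimate)**.** *Let $X_j,r_j,\Lambda_j,\kappa$ be as in Section 5.1, for any consecutive steps relabeled $1,\dots,n$. Put $\Lambda:=\sum_j\Lambda_j$ and take $\xi=0$. Call $j$ heavy if $r_j>\varepsilon^2\gamma$, where $\varepsilon$ is a sufficiently small universal constant.*

*(a) If the heavy steps carry more than half of $\Lambda$, then $\|\mathcal G\|\le e^{-c\kappa\Lambda}$.*

*(b) Otherwise, $\|\mathcal G\|\le Ce^{-c\Lambda\delta^2/K^2}$.*

*Proof.* Let $h_j:=e^{T_j}P^*h_{j-1}$, so that $\|\mathcal Gh_0\|_2\le N(h_n)$. By Lemma 5.3, every $X_j$ is admissible, and so is $X_j+c\kappa\Lambda_jI$ when $j$ is heavy. Lemma 2.4 then proves (a).

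For (b), we may assume that all $N(h_j)$ are positive. Define $\mathcal D_j:=1-N(h_j)^2/N(h_{j-1})^2\ge0$. Call $j>k$ *regular* if it is not heavy and

$$r_{j-k}^2+\frac1k\sum_{l=j-k+1}^jr_l^2\le16r_j^2.\tag{10}$$

We claim that every regular $j$ satisfies

$$\mathcal D_j+\mathcal D_{j-k}+\frac1k\sum_{l=j-k+1}^j\mathcal D_l\ge\frac{\varepsilon^2\delta^2r_j^2}{K^2\gamma}.\tag{11}$$

Indices violating Eq. (10) carry at most one eighth of $\sum_jr_j^2$. Non-heavy indices $j\le k$ contribute at most $\gamma$ to that sum. Since $\Lambda\le\sum_jr_j^2/\gamma$, summing Eq. (11) gives

$$3\sum_j\mathcal D_j\ge\frac{\varepsilon^2\delta^2}{K^2}\Big(\frac38\Lambda-1\Big).$$

This proves (b), because $N(h_n)^2\le N(h_0)^2\exp(-\sum_j\mathcal D_j)$.

Suppose now that Eq. (11) fails for a regular $j$. In particular, $\delta\ne0$ and $r_j>0$. Below, $C$ does not depend on $\varepsilon$, and sums run over $j-k<l\le j$. Normalize $N(h_{j-k-1})=1$, and put $\bar r:=r_j/\gamma\le\varepsilon^2$ and $q_l:=\sqrt{\gamma\mathcal D_l}$. Cauchy–Schwarz and $k\le1/\gamma$ give

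$$\frac{K(q_j+q_{j-k})}\gamma+K\sum_lq_l\le3\varepsilon|\delta|\bar r,\qquad\sum_lr_l\le4\bar r,\qquad r_l^2\le16\gamma\bar r^2.\tag{12}$$

Also $\mathcal D_{j-k}+\sum_l\mathcal D_l\le\varepsilon^2\bar r^2$, so $1/2\le N(h_l)^2\le1$ for $j-k\le l\le j$.

We show by induction on $l\in(j-k,j]$ that, for some $|c_l|\le1$,

$$\|c_lP^*h_{l-1}-m_l-\omega g_l\|_2\le E_l:=C(Kq_l+\varepsilon|\delta|r_l).\tag{13}$$

By Eq. (12), $\sum_lE_l\le C\varepsilon|\delta|\bar r$.

*Case $3r_l\le\varepsilon\gamma$.* Here $\|X_l\|\le2r_l+r_l^2/\gamma\le3r_l$, so Lemma 4.1(ii) gives Eq. (13) with $c_l=1$. Steps $j$ and $j-k$ both satisfy this size condition, since $r_j,r_{j-k}\le4\gamma\bar r$. In particular, Lemma 4.1(i) gives $\|g_{j-k}\|_2\le C\bar r$.

*Case $3r_l>\varepsilon\gamma$.* Eq. (12) forces $\gamma\le144\varepsilon^2$ and $\Lambda_l\le16\varepsilon^4$. Thus $|\omega|\ge\lambda\ge1/2$, and the earlier instances of Eq. (13) give

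$$\|g_{l-1}\|_2\le\|g_{j-k}\|_2+2\sum_{j-k<l'<l}E_{l'}\le C\bar r\le\varepsilon^{3/2}\le3\sqrt\varepsilon\,r_l/\gamma.$$

Put $f:=P^*h_{l-1}$. The operator $A_l+\Lambda_l$ has mean zero and norm at most $2r_l$. Therefore

$$\begin{aligned}N(h_l)^2&\le\langle f,e^{A_l}f\rangle\\&\le e^{-\Lambda_l}\big(N(h_{l-1})^2+Cr_l\|g_{l-1}\|_2+Cr_l^2\big)\\&\le e^{-\Lambda_l}(1+C\sqrt\varepsilon\,\Lambda_l)\,N(h_{l-1})^2.\end{aligned}$$

The first step is Lemma 2.4, and the second is Taylor's formula. The third uses $r_l^2\le2\gamma\Lambda_l$ and the bounds on $\gamma$ and $g_{l-1}$.

It follows that $\mathcal D_l\ge\Lambda_l/4$, and hence $r_l\le Cq_l$. With $c_l:=e^{-(1+i\delta)\Lambda_l}$ we have $h_l=c_le^{zY_l}fe^{\bar wY_l}=c_lf+O(Kr_l)$. Consequently $\gamma\|g_l\|_2\le CKr_l$. Since $h_l-m_l-\omega g_l=\gamma(1+i\delta)g_l$, Eq. (13) follows.

Now apply Lemma 4.2 to $h_{j-k},\dots,h_j$, using Lemma 4.1(iii) at both ends. It gives $\|g_j\|_2\le C\varepsilon\bar r$, so $\|X_jm_j\|_2\le C\varepsilon r_j$ by Lemma 4.1(i). Lemma 4.1(iv) then gives

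$$\frac{r_j^2}{2\gamma}\|m_j\|_2^2\le\Lambda_j\|m_j\|_2^2=-\langle m_j,A_jm_j\rangle\le\frac{C\varepsilon^2r_j^2}\gamma.$$

Thus $N(h_j)\le C\varepsilon$. For small $\varepsilon$ this contradicts $N(h_j)^2\ge1/2$, and Eq. (11) is proved. ∎

### 5.4 A majorant for short windows

The next lemma is dyadic chaining, with a matrix soft maximum in place of the maximum.

**Lemma 5.5.** *In the notation of Section 5.1, consider consecutive steps with $\sum_j\Lambda_j\le1$. There is a bounded random matrix $U\succeq0$, depending only on their states, that dominates every consecutive sum of the $Y_j(s_j)$ and satisfies $\mathbb E\operatorname{tr}e^{2U}\le Cd$.*

*Proof.* Interpolate the partial sums linearly on $[0,1]$, giving step $j$ duration $\Lambda_j$ and keeping the path constant after the last step. Steps with $\Lambda_j=0$ vanish. Let $S(E)$ be the increment over an interval $E$. Lemma 2.3(a) gives $\mathbb E\operatorname{tr}e^{\nu S(E)}\le de^{\nu^2|E|}$ for $\nu>0$.

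Choose $\nu_l:=\nu_02^{l/2}$ with $\sum_{l\ge0}4/\nu_l=1$, and define

$$V_l:=\frac1{\nu_l}\log\Big(I+\sum_{E\text{ dyadic},\ |E|=2^{-l}}e^{\nu_lS(E)}\Big),\qquad U:=2\sum_{l\ge0}V_l.$$

The path has a deterministic Lipschitz constant, so the series converges uniformly. Operator monotonicity of the logarithm gives $V_l\succeq0$ and $V_l\succeq S(E)$ for each $E$ of level $l$. An interval with dyadic endpoints splits into at most two dyadic intervals of each level. By continuity, $U$ dominates every increment.

Finally, $\mathbb E\operatorname{tr}e^{\nu_lV_l}\le de^{u_l}$ with $u_l:=\log(1+2^le^{\nu_0^2})$. Apply convexity of $\operatorname{tr}\exp$ to the matrices $\nu_lV_l-u_lI$ with weights $4/\nu_l$. This gives $\mathbb E\operatorname{tr}e^{2U}\le d\exp(\sum_l4u_l/\nu_l)\le Cd$. ∎

### 5.5 Obstructions

**Proposition 5.6.** *Fix $d\ge1$, $\lambda\in[0,1)$ and $x\ge0$. Among the models of Theorem 5.1:*

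*(a) one with symmetric ranges has $\Pr[\lambda_{\max}(S_F)\ge x\sigma]\ge c\min\{1,\,de^{-x^2/2}/(1+x)\}$;*

*(b) one has $\Pr[\lambda_{\max}(S_F)\ge x\sigma]\ge c\min\{1,\,de^{-x^2/2-\gamma^2x^2}\}$.*

*Proof.* It suffices to treat $d=1$. Indeed, $d$ independent copies of a chain have the same contraction. Placing their observables on a diagonal turns a probability $p$ into $1-(1-p)^d\ge\frac12\min\{1,dp\}$.

For (a), take the symmetric chain on $\{-1,1\}$ with second eigenvalue $\lambda$, as in [Son26, Proposition 4.4]. Its asymptotic variance is $\alpha$, so the central limit theorem gives the claim for all large $n$.

For $\lambda<1/2$, part (b) follows from (a). Assume $\lambda\ge1/2$ and put

$$l:=\lceil1/\gamma\rceil,\qquad n:=\lceil\alpha x^2/4\rceil+2l,\qquad n':=n+l-1.$$

On $\{1,\dots,n'\}$, let $\mu_u$ be proportional to $\lambda^{2\min\{u-1,\,n'-u\}}$. The normalizing sum is at most $2/(1-\lambda^2)$.

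Put mass $\lambda\sqrt{\mu_u\mu_{u+1}}\le\min\{\mu_u,\mu_{u+1}\}$ on each pair $(u,u+1)$. Complete this to a coupling of $\mu$ with itself by adding the normalized product of the two leftover marginals. Let $P$ be the resulting kernel. In the orthonormal basis $\mathbf 1_u/\sqrt{\mu_u}$, it is $\lambda$ times a shift plus a matrix of rank one. Its second singular value, which equals $\|P-\Pi\|$, is therefore at most $\lambda$.

Let $E_j:=\{j,\dots,j+l-1\}$ and $F_j:=\mathbf 1_{E_j}-\mu(E_j)$. Then $\sigma^2=\alpha n/4$ and $\sum_j\mu(E_j)\le l$. For $u\le l$, the path $u,u+1,\dots,u+n-1$ satisfies

$$S_F\ge n-l\ge\sqrt{n(n-2l)}\ge x\sigma.$$

Its probability is at least $\lambda^{n-1}\sqrt{\mu_u\mu_{u+n-1}}\ge\lambda^{n+l-2}(1-\lambda^2)/2$. Since $\lambda^{l-1}\ge1/4$, the $l$ paths together have probability at least $c\lambda^{\alpha x^2/4}$. The claim follows from

$$\frac\alpha2\log\frac1\lambda=\alpha\operatorname{artanh}\frac1\alpha\le1+\gamma^2.\qquad∎$$

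## 6 Sharp Bernstein prefactor

Section 6.1 proves the Bernstein bound. Section 6.2 proves its product estimate, and Section 6.3 constructs the matrix compensators.

### 6.1 Markov matrix Bernstein bound

**Theorem 6.1** (Formal version of Theorem 1.2)**.** *In the setting of Definition 2.1, let $\|F_j\|\le\mathcal M$ and $V:=\sum_j\mathbb E_\mu[F_j^2]\ne0$. Put $v:=\|V\|$ and $d_V:=\operatorname{tr}V/v\le d$. For every $t\ge0$,*

$$\Pr[\lambda_{\max}(S_F)\ge t]\le\frac{Cd_Ve^{-y}}{\sqrt{1+y}},\qquad y:=\frac{t^2/2}{\alpha v+\beta\mathcal Mt}.$$

*Proof.* Since $d_V\ge1$, we may assume $y\ge1$. Define

$$u:=\frac{\beta\mathcal Mt}{\alpha v},\quad r:=\sqrt{1+2u},\quad\theta:=\frac{1-1/r}{\beta\mathcal M},\quad a:=\theta\mathcal M,\quad\chi_0:=\frac\alpha{2(1-\beta a)},\quad\Lambda_0:=\chi_0\theta^2v.$$

Substitution gives

$$y_*:=\theta t-\Lambda_0=y\Big(1+\frac{(r-1)^2}{(r+1)^2}\Big),\qquad\Lambda_0=\frac{y_*}r,\qquad\alpha a\le3u.\tag{14}$$

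Let $u_0>0$ be a sufficiently small universal constant.

*Case $u\ge u_0$.* We use Minsker's nonnegative test function $e^x-1-x$ [Min17]. Since $\mathbb ES_F=0$ and $\theta t\ge1$, Lemma 6.4(a) and convexity of the exponential give

$$\Pr[\lambda_{\max}(S_F)\ge t]\le\frac{\operatorname{tr}[e^{\chi_0\theta^2V}-I]}{e^{\theta t}-1-\theta t}\le Cd_Ve^{\Lambda_0-\theta t}.$$

This suffices, because $y_*\ge(1+c)y$ by Eq. (14).

*Case $u<u_0$.* Take $\chi$ and $X_j$ from Lemma 6.4(b), and put $\Gamma:=\chi\theta^2V$ and $\Lambda:=\|\Gamma\|$. We have $\|X_j\|\le2a\le6u\gamma$, so Lemma 6.3 applies. By Eq. (14),

$$\theta t-\Lambda\ge y(1+cu^2)(1-Cu^3)\ge y,\qquad\Lambda\ge y/2.\tag{15}$$

We apply Lemma 3.1(b) to the list $\Gamma/2,X_1(s_1),\dots,X_n(s_n),\Gamma/2$, whose sum is $\theta S_F$. Let $Q$ project onto the eigenvalues of $\Gamma$ above $\Lambda/2$. Its rank is at most $2d_V$. Using Eq. (2) with $M_0=M_1=Qe^{(z+\bar w)\Gamma/2}$, Lemma 6.3 gives

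$$|G(z,w)|\le Cd_Ve^{(1+\xi)\Lambda}\qquad\text{for }0\le\xi\le\eta\delta^2/K^2.$$

So we may take $D=Cd_Ve^\Lambda$ and $b=\Lambda$.

It remains to find $D'$. Put $M:=W_X(w)W_X(w)^*$. Lemma 2.4 and Eq. (2) give $\mathbb E\operatorname{tr}M\le d$. Also $\mathbb E\log\det M=\sum_j\mathbb E_\mu\operatorname{tr}X_j=-\operatorname{tr}\Gamma$. Since $x-1-\log x\ge\max\{0,x/2-1\}$,

$$\mathbb E\|M\|\le2+2\,\mathbb E\operatorname{tr}[M-I-\log M]\le2+2d_V\Lambda.$$

Moreover $\|e^{w\Gamma/2}\|=e^{\Lambda/4}$ and $\|(I-Q)e^{w\Gamma/2}\|\le e^{\Lambda/8}$. Hence

$$\mathbb E\|W(w)-QW(w)Q\|^2\le4e^{3\Lambda/4}(2+2d_V\Lambda)\le\frac{Cd_Ve^\Lambda}{\sqrt{1+\Lambda}}=:D'.$$

Lemma 3.1 at threshold $\theta t$, together with Eq. (15), completes the proof. ∎

**Remark 6.2** (Optimality)**.** The diagonal example in Proposition 5.6(a) has $V=nI$ and $\mathcal M=1$. At $t=x\sqrt{\alpha n}$, its exponent $y$ tends to $x^2/2$ as $n\to\infty$. Thus, whenever the bound of Theorem 6.1 is below one, it is optimal as a function of $d_V$ and $y$ up to a universal factor.

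### 6.2 Two-phase product estimate

Here the variance may differ between directions, so we cannot expect uniform decay on a vertical line. We prove boundedness in a parabolic region instead.

**Lemma 6.3.** *There are universal $\varepsilon,\eta\in(0,1/2]$ with the following property. If every $X_j$ is admissible and $\|X_j\|\le\varepsilon\gamma$, then $\|\mathcal G\|\le2$ whenever $0\le\xi\le\eta\delta^2/K^2$.*

*Proof.* We take $\eta\le\varepsilon$, and $C$ depends on neither. Starting from a unit vector $h_0^+$, define

$$h_j:=e^{A_j+iB_j}P^*h_{j-1}^+,\qquad h_j^+:=e^{\xi L_j}h_j.$$

Put $\Delta_j:=N(h_{j-1}^+)^2-N(h_j)^2$, $q_j:=\sqrt{\gamma\Delta_j}$ and $p_j:=q_j+\gamma\|g_j\|_2$. Lemma 4.1(i) gives $\|X_jm_j\|_2\le Cp_j$, so $\|h_j^+-h_j\|_2\le C\xi p_j$. Consequently

$$N(h_j^+)^2-N(h_j)^2=2\operatorname{Re}\langle m_j+\lambda g_j,(e^{\xi L_j}-1)h_j\rangle+N(h_j^+-h_j)^2\le\frac{C\xi p_j^2}\gamma.\tag{16}$$

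Indeed, $\mathbb E_\mu X_j\preceq0$ gives $\langle m_j,(e^{\xi L_j}-1)m_j\rangle\le\xi^2\|X_jm_j\|_2^2$, and each inner product involving $g_j$ is at most $C\xi p_j\|g_j\|_2$ in modulus.

For $j>k$, apply Lemma 4.2 to $h_{j-k},\dots,h_j$ with all $c_l=1$. Lemma 4.1 and $\xi\le\varepsilon|\delta|$ give

$$|\delta|p_j\le C(q_j+q_{j-k})+C\gamma\sum_{l=j-k}^j\big(Kq_l+\varepsilon|\delta|p_l\big).$$

Square and sum, using $\gamma(k+1)\le2$. For $j\le k$ we have $\|h_j\|_2\le e^{2\varepsilon\gamma k}\le C$, so $\sum_{j\le k}p_j^2\le2\sum_jq_j^2+C\gamma$. Altogether,

$$\delta^2\sum_jp_j^2\le CK^2\sum_jq_j^2+C\varepsilon^2\delta^2\sum_jp_j^2+C\gamma.$$

For small $\varepsilon$, the middle term on the right can be absorbed on the left. Summing Eq. (16) then gives

$$\|\mathcal Gh_0^+\|_2^2\le N(h_n^+)^2\le1-\sum_j\Delta_j+C\eta\Big(1+\sum_j\Delta_j\Big)\le2$$

once $\eta$ is small. ∎

### 6.3 Matrix compensators

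Subtracting a multiple of the variance from each summand follows Oliveira and Tropp [Oli10, Tro12].

**Lemma 6.4.** *In the setting of Theorem 6.1, let $0<a=\theta\mathcal M<1/\beta$. Put $Y_j:=\theta F_j$, $\Sigma_j:=\mathbb E_\mu[Y_j^2]$ and $\chi_0:=\alpha/(2(1-\beta a))$.*

*(a) $\mathbb E\operatorname{tr}e^{\theta S_F}\le\operatorname{tr}e^{\chi_0\theta^2V}$.*

*(b) There is a universal $C_0$ such that, if $\alpha a\le c$ and $\chi:=\chi_0(1+C_0\alpha^3a^3)$, then $X_j:=Y_j-\chi\Sigma_j$ is admissible and $\|X_j\|\le2a$.*

*Proof.* (a) Put $\mathsf D:=\Pi+\sqrt\lambda\,(1-\Pi)$. As in [FJS21], we can write $P^*=\mathsf DP_0\mathsf D$ with $\|P_0\|\le1$. Let $A_j,B_j$ belong to $Y_j$, and define $\mathcal C_jf:=\chi_0(\Sigma_jf+f\Sigma_j)/2$. For $h=m+g$, centering gives

$$\begin{aligned}\langle\mathsf Dh,e^{A_j}\mathsf Dh\rangle&\le\|m\|_2^2+\frac{e^a-1-a}{a^2}\|A_jm\|_2^2+2\sqrt\lambda\,\frac{e^a-1}a\|A_jm\|_2\|g\|_2+\lambda e^a\|g\|_2^2\\&\le\|h\|_2^2+\chi_0\|A_jm\|_2^2\\&\le\langle h,e^{\mathcal C_j}h\rangle.\end{aligned}$$

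The second step completes the square and uses Lemma 2.3(b). The third uses $A_j^2\preceq(L_j^2+R_j^2)/2$ and the fact that $\mathcal C_j\succeq0$ commutes with $\Pi$. Hence $e^{A_j/2}\mathsf De^{-\mathcal C_j/2}$ is a contraction, and so is

$$e^{-\mathcal C_j/2}\,\mathsf D\,e^{A_j+iB_j}\,\mathsf D\,e^{-\mathcal C_j/2}.\tag{17}$$

Let $\Gamma_0:=\chi_0\theta^2V$. Form $W$ from the list consisting of $\Gamma_0/2$, the triples $(-\chi_0\Sigma_j/2,\,Y_j(s_j),\,-\chi_0\Sigma_j/2)$, and $\Gamma_0/2$. This list sums to $\theta S_F$.

Multiplication by deterministic matrices commutes with $\mathsf D$. So in the transfer-operator expression for $\mathbb E\|W(w)\|_2^2$, each triple contributes Eq. (17) between two unitaries. Both end vectors equal $e^{\Gamma_0/2}$, which gives $\mathbb E\|W(w)\|_2^2\le\operatorname{tr}e^{\Gamma_0}$. Lemma 2.2 with $p=2$ and Jensen's inequality give $\operatorname{tr}e^{\theta S_F}\le\int\beta_0(u)\|W(\frac{1+iu}2)\|_2^2\,\mathrm du$. Taking expectations proves (a).

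(b) For $\alpha|x|\le1/2$, Taylor expansion gives

$$\gamma(\psi(x)-1)=\frac{2\tanh(x/2)}{1-\alpha\tanh(x/2)}\le x+\frac\alpha2\big(x^2+\beta x^3+\beta^2x^4\big)+C\alpha^4|x|^5.$$

Here the cubic coefficient is exact, and the true quartic coefficient is $\alpha^3/8-\alpha/12\le\alpha\beta^2/2$. For $|x|\le a(1+\alpha a)$ and a suitable universal $C_0$, the right side is at most

$$x+\frac\alpha2(\vartheta x^2+\beta x^3),\qquad\vartheta:=1+\beta^2a^2+C_0\alpha^3a^3.$$

When $\alpha a$ is small, $\vartheta\chi\le2\alpha/3\le2\beta$. In particular $\|X_j\|\le a(1+\alpha a)$. Dropping the index $j$, we have $\mathbb E_\mu X^2=\Sigma+\chi^2\Sigma^2$ and

$$\mathbb E_\mu X^3=\mathbb E_\mu Y^3-2\chi\Sigma^2-\chi\,\mathbb E_\mu[Y\Sigma Y]-\chi^3\Sigma^3\preceq a\Sigma-2\chi\Sigma^2.$$

Therefore

$$\gamma\big(\mathbb E_\mu\psi(X)-I\big)\preceq\Big(\frac\alpha2(\vartheta+\beta a)-\chi\Big)\Sigma+\frac{\alpha\chi}2(\vartheta\chi-2\beta)\Sigma^2.$$

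Both coefficients are nonpositive, so $X$ is admissible. ∎
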